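\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\E}{\mathbb E}

\title{Certified-path delegation by a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Shorter proofs for liquid democracy under a common signal}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Gilbert, Schmid, Schnell, Svoboda and Yeo study liquid democracy when competence depends on a public signal that arrives after delegation. Their certified-path mechanism may pass a vote to a less competent voter. They prove that, if the favoured margin exceeds the tolerated loss in both signal states, the mechanism is nevertheless acyclic, improves every delegated vote in both states, and keeps voting weights bounded on graphs of bounded in-degree.

We give a shorter proof of this theorem. Competence plus a fixed multiple of the stored certificate rises by a constant on \emph{every} delegation edge. This one potential replaces the separate counts of favourable and unfavourable edges on cycles and on paths. The edge inequality behind it also gives a short proof of acyclicity and of the expected-margin bounds for their confounded-set mechanism, under their condition on its mixing parameter.
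\end{abstract}

\section{Introduction}
In liquid democracy a vote can be handed from voter to voter until it reaches someone who casts it. When each voter has one competence and delegates only to someone better by a fixed margin, the resulting chains are easy to understand. Competence rises at each step, so a chain cannot close up, cannot be long, and ends above where it began.

Gilbert et al.~\cite{GSSSY26} give each voter two competences, one for each value of a public signal. Their certified-path mechanism permits steps that lower either competence, or both, provided that a certificate shows the loss will be recovered further along. Competence is then no longer monotone, and their analysis works with whole cycles and whole paths. This suggests a question:

\smallskip
\emph{Is there a quantity that does rise at every step of a certified path, so that the elementary scalar argument applies after all?}
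\smallskip

There is. A certificate records gains that are still to come, and it suffices to credit each voter with those gains at the right exchange rate.

\subsection{Our contribution}
\noindent{\bf Certified paths.}
Our main result is a new proof of the certified-path theorem~\cite[Theorem~3]{GSSSY26}, the one theorem of that paper with no clause conditional on a scalar result. Let $\alpha_b>\beta_b$ be the favoured margin and the tolerated loss in state $b$. If voter $v_i$ has competence $p_i^b$ and final certificate $R_i^b$, then
$$p_i^b+\tfrac12(\alpha_b+\beta_b)R_i^b$$
rises by at least $\frac12(\alpha_b-\beta_b)$ on each delegation edge. Theorem~\ref{thm:path} recovers every conclusion of the original from this fact. Table~\ref{tab:compare} shows which arguments are removed. We state the theorem for any number of rounds and with a gain proportional to the length of the chain. These refinements could also be extracted from the original counts; the contribution is the simpler argument.

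\smallskip\noindent{\bf Confounded sets.}
We also reprove the acyclicity and expected-margin bounds of~\cite[Theorem~2]{GSSSY26}, for the same range of the mixing parameter (Theorem~\ref{thm:conf}). Summing one edge inequality over the states gives acyclicity, and taking its expectation gives the margin. No induction along a topological order is needed. The conditional transfer of scalar guarantees is covered in Remark~\ref{rem:transfer}. Neither of our proofs invokes a result of~\cite{GSSSY26}, and they can be read independently.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Conclusion & Argument in \cite{GSSSY26} & Argument here\\ \hline\hline
Acyclicity & sum scores on a cycle; count $+1$ and $-1$ edges & the potential increases\\ \hline
Terminal gain & sum scores on a path; repeat the count & inequality~\eqref{eq:chain}; one-edge chains directly\\ \hline
Chain length & bound the $+1$ edges, then the $-1$ edges & inequality~\eqref{eq:chain}\\ \hline
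\end{tabular}
\smallskip
\caption{The two proofs of the certified-path theorem. Both start from the same invariant of the algorithm, and both deduce the weight bound from the length bound in the same way.}
\label{tab:compare}
\end{table}

\subsection{Related work}
\noindent{\bf Algorithmic liquid democracy.}
Kahng, Mackenzie and Procaccia~\cite{KMP21} prove that on general graphs no local mechanism achieves both positive gain and do-no-harm. Positive results in restricted settings are due to Berinsky et al.~\cite{BHH21} and Chatterjee et al.~\cite{CGS25}. The closest work is~\cite{GSSSY26}, which is the source of the model, the mechanisms and the theorems treated here. We know of no other proofs of those theorems. Our proofs share three ingredients with theirs: the invariant~\eqref{eq:inv}, the final count of voters by in-degree, and the potential $\Phi$ in Section~\ref{sec:local}, whose weights appear (up to a factor of two) in their discussion of multi-valued signals.

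\smallskip\noindent{\bf Potentials and shortest paths.}
The general techniques are classical. Invariant~\eqref{eq:inv} is the parent-pointer invariant of Bellman--Ford-type algorithms~\cite{CG99}. Using vertex labels to remove negative edge weights is Johnson's reweighting~\cite{Joh77}. Nonnegative credits that absorb temporary losses are the potentials of amortised analysis~\cite{Tar85} and the progress measures of energy games~\cite{BCD11}. Our calculation of the expected gain along a random chain follows the usual proof of Wald's identity.

\section{Model}\label{sec:model}
We recall the setting of~\cite{GSSSY26}.

\smallskip\noindent{\bf Voters and signal.}
The voters $v_1,\dots,v_n$ are the vertices of a directed awareness graph, and $Ne(v_i)$ is the set of out-neighbours of $v_i$. A signal $s\in\{0,1\}$ with prior $(\pi_0,\pi_1)$ is drawn after delegation and independently of it. Given $s=b$, votes are independent, and $v_i$ is correct with probability $p_i^b\in[0,1]$.

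\smallskip\noindent{\bf Delegation.}
Each voter either delegates to one out-neighbour or is a \emph{sink}. The chosen edges form the delegation graph $H$, and $d(H)$ is the number of voters who delegate. When $H$ is acyclic, the chain from $v_i$ reaches a sink $\tau(i)$ after $\ell(i)\ge0$ edges. The weight $w_k$ of a sink $v_k$ counts the chains ending there, its own included, so $\sum_k w_k=n$. Put
$$W_2(H)=\sum_k w_k^2,\qquad \mu_H^b=\sum_k w_kp_k^b=\sum_{i=1}^n p^b_{\tau(i)},\qquad \mu_D^b=\sum_{i=1}^n p_i^b,$$
where $k$ ranges over sinks. The outcome is correct if the sinks that vote correctly have total weight at least $n/2$. We write $\gain_b$ for the probability of a correct outcome given $s=b$, minus the same probability under direct voting. The ex ante gain is $\pi_0\gain_0+\pi_1\gain_1$.

\smallskip\noindent{\bf Labels and scores.}
Fix $\alpha_b>0$ and $\beta_b\ge0$ for each state $b$. The \emph{favoured} and \emph{confounded} neighbours of $v_i$ form the disjoint sets
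$$J^b(i)=\{v_j\in Ne(v_i):p_j^b-p_i^b\ge\alpha_b\},\qquad K^b(i)=\{v_j\in Ne(v_i):p_j^b-p_i^b<-\beta_b\}.$$
An edge $(v_i,v_j)$ is \emph{admissible} if $v_j\notin K^0(i)\cup K^1(i)$. Its \emph{score} $e_{ij}=(e_{ij}^0,e_{ij}^1)$ has $e_{ij}^b=1$ if $v_j\in J^b(i)$ and $e_{ij}^b=-1$ otherwise.

The only link between scores and competences that we need is that every admissible edge satisfies
\begin{equation}\label{eq:edge}
p_j^b-p_i^b\ \ge\ \varepsilon_b+\sigma_be_{ij}^b,
\qquad\text{where}\quad
\varepsilon_b=\frac{\alpha_b-\beta_b}2,\quad \sigma_b=\frac{\alpha_b+\beta_b}2>0.
\end{equation}
This restates the definitions, since the right side is $\alpha_b$ for score $1$ and $-\beta_b$ for score $-1$.

\section{Local delegation with confounded sets}\label{sec:local}
Algorithm~\ref{alg:conf} is the confounded-set mechanism of~\cite{GSSSY26}. Its thresholds are positive, so it samples only from nonempty sets.

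\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require positive threshold functions $c,c'$; mixing parameter $\lambda\in[0,1]$
\For{each voter $v_i$, independently}
\State $A^0\gets J^0(i)\setminus K^1(i)$; \ $A^1\gets J^1(i)\setminus K^0(i)$
\If{$|J^0(i)\cap J^1(i)|\ge c(|Ne(v_i)|)$}
\State delegate to a random member of $J^0(i)\cap J^1(i)$
\ElsIf{$\min\{|A^0|,|A^1|\}\ge c'(|Ne(v_i)|)$}
\State delegate to a random member of $A^0$ with probability $\lambda$, and of $A^1$ otherwise
\Else
\State vote directly
\EndIf
\EndFor
\end{algorithmic}
\caption{Confounded-set delegation~\cite{GSSSY26}}\label{alg:conf}
\end{algorithm}

Define
$$\delta_0=\lambda\alpha_0-(1-\lambda)\beta_0,\qquad \delta_1=(1-\lambda)\alpha_1-\lambda\beta_1.$$
Both are positive exactly when $\beta_0/(\alpha_0+\beta_0)<\lambda<\alpha_1/(\alpha_1+\beta_1)$. This is the range assumed in~\cite{GSSSY26}, and it is nonempty exactly when $\alpha_0\alpha_1>\beta_0\beta_1$.

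\begin{theorem}[Confounded-set guarantees]\label{thm:conf}
If $\delta_0,\delta_1>0$, then every output $H$ of Algorithm~\ref{alg:conf} is acyclic, and for every voter $v_i$ and state $b$,
$$\E[p^b_{\tau(i)}-p_i^b]\ \ge\ \delta_b\,\E[\ell(i)]\ \ge\ \delta_b\,\mathbb P(v_i\text{ delegates}).$$
Hence $\E[\mu_H^b]\ge\mu_D^b+\delta_b\,\E[d(H)]$.
\end{theorem}

\begin{proof}
Let $m_0=2\lambda-1=-m_1$, so that $\delta_b=\varepsilon_b+\sigma_bm_b$. The edge $v_k\to v_j$ chosen by a delegating voter $v_k$ is admissible, so \eqref{eq:edge} reads
\begin{equation}\label{eq:centred}
p_j^b-p_k^b\ \ge\ \delta_b+\sigma_b(e_{kj}^b-m_b).
\end{equation}
The delegate is favoured in some state, so $e_{kj}^0+e_{kj}^1\ge0$. Dividing \eqref{eq:centred} by $\sigma_b$ and summing over $b$ shows that $\Phi=p^0/\sigma_0+p^1/\sigma_1$ strictly increases along the edge. Thus $H$ is acyclic.

In either branch the delegate is favoured in state $0$ with probability at least $\lambda$, and in state $1$ with probability at least $1-\lambda$. So $\E[e_{kj}^b]\ge m_b$, and by \eqref{eq:centred} the increment $g_k=p_j^b-p_k^b$ has mean at least $\delta_b$. The set $S$ of delegating voters is not random. The indicator $I_k$ that the chain from $v_i$ visits $v_k$ is determined by the choices of voters other than $v_k$, so it is independent of $g_k$. Therefore
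$$\E[p^b_{\tau(i)}-p_i^b]=\sum_{v_k\in S}\E[I_kg_k]\ \ge\ \delta_b\sum_{v_k\in S}\E[I_k]=\delta_b\,\E[\ell(i)].$$
Finally, $\ell(i)\ge1$ when $v_i$ delegates, and summing over $i$ gives the bound on $\E[\mu_H^b]$. \qed
\end{proof}

\begin{remark}[Transfer of scalar guarantees]\label{rem:transfer}
Theorem~2 of~\cite{GSSSY26} ends with a conditional clause: a scalar theorem on do-no-harm or (strong) positive gain carries over if its hypotheses on weights and concentration are assumed. This needs nothing further about the mechanism. Given $s=b$, the election is a scalar election with competences $p^b$ and an unchanged distribution of $H$. So a scalar theorem whose hypotheses hold for that election bounds $\gain_b$, and the bounds for the two states average to an ex ante bound. For the existential positive-gain statements, we read the clause as using the same witness instance in both states.

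The same observation gives~\cite[Theorem~1]{GSSSY26}. That mechanism samples only from $J^0(i)\cap J^1(i)\subseteq J^b(i)$, and the scalar theorem is assumed to tolerate sampling from such a subset. When $p^0=p^1$ and $\alpha_0=\alpha_1$ it is the scalar mechanism, which supplies the witnesses.
\end{remark}

\section{Certified paths on bounded-degree graphs}\label{sec:path}
Algorithm~\ref{alg:path} is the certified-path mechanism of~\cite{GSSSY26}. Voter $v_i$ stores a certificate $R_i=(R_i^0,R_i^1)$ and a tentative delegate $D_i$. Vectors are compared coordinatewise by $\succeq$, and $x\succ y$ means that $x\succeq y$ and $x\ne y$.

\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Require number of rounds $T$; a fixed order on each voter's out-edges
\State $R_i\gets(0,0)$ and $D_i\gets\bot$ for every voter $v_i$
\For{each of $T$ rounds, and each voter $v_i$ in parallel}
\For{each admissible edge $(v_i,v_j)$, in order}
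\State $C\gets e_{ij}+(\text{the value of $R_j$ at the start of the round})$
\If{$C\succeq(0,0)$ and $C\succ R_i$}
\State $R_i\gets C$; \ $D_i\gets v_j$
\EndIf
\EndFor
\EndFor
\State each $v_i$ votes directly if $D_i=\bot$, and otherwise delegates to $D_i$
\end{algorithmic}
\caption{Certified-path delegation~\cite{GSSSY26}}\label{alg:path}
\end{algorithm}

\begin{theorem}[Certified-path guarantees]\label{thm:path}
Suppose that $\alpha_b>\beta_b$ in both states, and let $L=\lfloor\min_b 2/(\alpha_b-\beta_b)\rfloor$. For any number of rounds, the output $H$ of Algorithm~\ref{alg:path} is acyclic, its chains have at most $L$ edges, and every delegating voter $v_i$ satisfies
$$p^b_{\tau(i)}-p_i^b\ \ge\ (\alpha_b-\beta_b)\max\{1,\ell(i)/2\}\qquad(b=0,1).$$
If all in-degrees of the awareness graph are at most $\Delta$, then every sink has weight at most $W=1+\Delta+\dots+\Delta^L$, and $W_2(H)\le Wn$.
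\end{theorem}

The original statement takes $T=1+\lceil\min_b2/(\alpha_b-\beta_b)\rceil$, with gain $\alpha_b-\beta_b$ and weight bound $1+\Delta+\dots+\Delta^T$. Since $L<T$, it is contained in Theorem~\ref{thm:path}.

\begin{proof}
Fix a state $b$ and omit it from the notation. Certificates start at zero and never decrease, and a sink never changes its own. When $v_i$ last chose its delegate $v_j$, it set $R_i$ to $e_{ij}$ plus an earlier value of $R_j$. So at termination
\begin{equation}\label{eq:inv}
0\le R_i\le R_j+e_{ij}\ \text{ on every edge $v_i\to v_j$ of $H$},\qquad R=0\ \text{ at sinks}.
\end{equation}
Define $\Psi_i=p_i+\sigma R_i$. By \eqref{eq:edge} and \eqref{eq:inv}, every edge $v_i\to v_j$ of $H$ satisfies
$$\Psi_j-\Psi_i\ \ge\ (\varepsilon+\sigma e_{ij})-\sigma e_{ij}\ =\ \varepsilon\ >\ 0.$$
Hence $H$ is acyclic. Since $\Psi\ge p$ everywhere, with equality at sinks,
\begin{equation}\label{eq:chain}
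\ell(i)\,\frac{\alpha-\beta}2\ \le\ \Psi_{\tau(i)}-\Psi_i\ \le\ p_{\tau(i)}-p_i\ \le\ 1.
\end{equation}
As this holds in both states, $\ell(i)\le L$. It is also the claimed gain when $\ell(i)\ge2$. When $\ell(i)=1$, \eqref{eq:inv} forces the single edge to have score $1$, so the gain is at least $\alpha\ge\alpha-\beta$.

At most $\Delta^t$ voters reach a given sink in exactly $t$ steps. So every weight is at most $W$, and $W_2(H)\le W\sum_kw_k=Wn$. \qed
\end{proof}

The concentration bound that accompanies the theorem in~\cite{GSSSY26} follows as it does there.

\begin{corollary}[Concentration]
Suppose that $\alpha_b>\beta_b$ in both states and that all in-degrees are at most $\Delta$. Given $s=b$, the outcome under Algorithm~\ref{alg:path} is incorrect with probability at most
$$\exp\left(-\frac{2\bigl(\mu_D^b-n/2+(\alpha_b-\beta_b)d(H)\bigr)_+^2}{Wn}\right),\qquad\text{where }x_+=\max\{x,0\}.$$
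\end{corollary}

\begin{proof}
By Hoeffding's inequality~\cite{Hoe63}, a sum $Y$ of independent variables with ranges $[0,w_k]$ satisfies $\mathbb P(Y\le\E Y-t)\le\exp(-2t^2/\sum_kw_k^2)$ for $t\ge0$. Let $Y$ be the weight of the correct sinks. Theorem~\ref{thm:path} gives $\E Y=\mu_H^b\ge\mu_D^b+(\alpha_b-\beta_b)d(H)$ and $\sum_kw_k^2\le Wn$. Take $t=\E Y-n/2$ if this is positive; otherwise the claimed bound is $1$. \qed
\end{proof}

\section{Discussion}
\noindent{\bf Tightness.}
The factor $\frac12$ in \eqref{eq:chain} cannot be increased in general. For $k\ge1$, take the awareness path $u_0\to\dots\to u_{2k}$, where $u_t$ has competences $(\lfloor t/2\rfloor/k,\ t/(2k))$. Let $\alpha_0=1/k$, $\alpha_1=1/(2k)$ and $\beta_0=\beta_1=0$. The scores alternate between $(-1,1)$ and $(1,1)$. Voters of odd index choose a delegate in the first round, and those of even index below $2k$ do so in the second. The chain from $u_0$ then has exactly $L=2k$ edges, and \eqref{eq:chain} holds with equality throughout in state $0$.

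\smallskip\noindent{\bf Relation between the mechanisms.}
At $\lambda=\frac12$ we have $\delta_b=\varepsilon_b$, so the two theorems guarantee the same gain per edge. They differ in how they dispose of the term $\sigma_be_{ij}^b$ in \eqref{eq:edge}. The confounded-set mechanism makes it nonnegative in expectation, whereas the certified-path mechanism offsets it against the change in the certificate.

\smallskip\noindent{\bf Multi-valued signals.}
The proof of Theorem~\ref{thm:path} treats one state at a time and uses the algorithm only through admissibility and \eqref{eq:inv}. It therefore applies unchanged to any finite set of states, with one certificate coordinate per state, provided that $\alpha_b>\beta_b$ in each. It also applies to asynchronous runs in which a voter may read any earlier value of a neighbour's certificate.

\section{Conclusion}
When $\alpha_b>\beta_b$, adding a multiple of the certificate to competence restores the monotonicity of scalar delegation, and the certified-path guarantees follow by the scalar argument. Like the original theorems, these results control chains, means and weights. They do not by themselves establish do-no-harm or positive gain, which require a comparison with the distribution of the direct vote.

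\end{document}
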